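# Exact Thresholds for Randomized Consensus with Attractive and Repulsive Links at Small Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-way gossip in which the selected node moves toward its neighbor with weight $\alpha$ over an attractive link, and away from it with weight $\beta$ over a repulsive link. Convergence in expectation is known to have a threshold in $\beta$ when the attractive and repulsive Laplacians commute or are symmetric. We obtain thresholds for the random states themselves, on a fixed network with an attractive spanning tree and for all $\alpha$ below a network-dependent bound. A mean-square threshold exists whenever the spectral abscissa of the mean generator vanishes at only one ratio $\beta/\alpha=\kappa$, which covers both known cases. If this crossing is simple and transversal, and the network is strongly connected with at least four nodes, then a single value of $\beta$ also separates almost sure convergence from almost sure divergence. The crossing conditions hold for generic reversible weights. Under them, the thresholds in mean square, in expectation and almost surely are $\kappa\alpha-\gamma\alpha^2+O(\alpha^3)$, $\kappa\alpha$ and $\kappa\alpha+\gamma\alpha^2+O(\alpha^{5/2})$, with an explicit $\gamma>0$.

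## I. Introduction

Gossip algorithms describe how agreement emerges from random pairwise exchanges [4]. Faults, attacks and distrust can turn some of these exchanges into repulsions, and one would like to know how much repulsion a network tolerates.

Shi, Proutiere, Johansson and Johansson [1] studied this question when only one node moves at each meeting. Their main result is a threshold for convergence in expectation, for Laplacians that commute or are symmetric. In mean square and almost surely they gave sufficient conditions only. For a model in which both nodes move, phase transitions in mean and mean square, and conditions for almost sure behavior, were obtained in [2]. Deterministic signed dynamics are treated in [3], [5].

Almost sure behavior is decided by the sign of a Lyapunov exponent, so an exact threshold requires that this exponent change sign only once. Small-parameter expansions, such as those in [6], [7], cannot show this, since they allow many sign changes within the error term. Differentiating the exponent is also problematic. It is analytic when there is an invariant cone [8], but in general only Hölder regularity is available [9]. For the Anderson–Bernoulli model at small disorder, Bourgain [10] obtained Hölder exponents close to one, but not Lipschitz continuity.

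In this paper we show that the exponent of the algorithm in [1] is Lipschitz and strictly increasing across the transition when $\alpha$ is small and the critical mode is simple. No bound on the size, degrees or density of the network is imposed, and no arithmetic condition on the weights. The attractive graph is assumed to have a spanning tree throughout, and "small" depends on the network. Our results are the following.

- **Almost sure threshold (Proposition 6, the main result).** For small $\alpha$, an exact threshold exists on every strongly connected network with $n\ge4$ nodes and a simple crossing (Definition 2). It also exists on every reversible network with a simple crossing. We compute it to second order.
- **Mean-square threshold (Propositions 3 and 4).** For small $\alpha$, an exact threshold exists under either hypothesis of [1], and more generally under a single crossing. The bound on $\alpha$ must depend on the network, even for symmetric weights.
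- **Arbitrary digraphs (Proposition 5).** As $\alpha\to0$, the almost sure behavior is determined by the mean generator outside finitely many windows in $\beta$ of width $o(\alpha)$.

The main proof draws on several existing ideas. Nearly full dimension of the stationary law at small disorder is the theme of [10], for $2\times2$ matrices. Restricted spectral gaps were used by Bourgain to smooth stationary laws; see [11]. Our commutator construction is of Solovay–Kitaev type [12]. The use of Radon-type smoothing to pair two fractal measures comes from work on Falconer's problem [13].

Section II sets up the model. Sections III, IV and V treat convergence in expectation, in mean square and almost surely. Section VI concludes, and the longer proofs are in the Appendix.

## II. Problem Definition

### A. Node Pair Selection

Let $n\ge3$ and let $P=[p_{ij}]$ be an $n\times n$ stochastic matrix. The digraph $\mathcal G_0$ has the arc $(j,i)$ when $i\ne j$ and $p_{ij}>0$. At each time, independently of the past, this arc is selected with probability $p_{ij}/n$. We allow $p_{ii}>0$, which produces idle steps.

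### B. Attractive and Repulsive Graphs

The arcs are partitioned into $\mathcal G_{\rm att}$ and $\mathcal G_{\rm rep}$. We always assume that $\mathcal G_{\rm att}$ has a spanning tree and that $\mathcal G_{\rm rep}$ has an arc. When $(j,i)$ is selected, only $x_i$ changes. It becomes $x_i-\alpha(x_i-x_j)$ if the arc is attractive, and $x_i+\beta(x_i-x_j)$ if it is repulsive. Here $0<\alpha<1$ and $\beta\ge0$.

Put $r=\beta/\alpha$ and $\Pi_{ij}=e_i(e_i-e_j)^T$, so that $\Pi_{ij}^2=\Pi_{ij}$. All matrices below act on the disagreement space $X=\mathbb R^n/\mathbb R\mathbf 1$, of dimension $d=n-1$. The algorithm is
$$x(k+1)=W(k)x(k),\qquad W(k)=I+\alpha A(k),$$
where $A(k)$ is $-\Pi_{ij}$, $r\Pi_{ij}$ or $0$ for an attractive, repulsive or idle step. With the Laplacians $L_{\rm att}=\sum_{\rm att}p_{ij}\Pi_{ij}$ and $L_{\rm rep}=\sum_{\rm rep}p_{ij}\Pi_{ij}$, the mean generator is
$$\bar A(r)=\mathbf EA(k)=(rL_{\rm rep}-L_{\rm att})/n .$$

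Take a maximal chain of subspaces of $X$ that are invariant under the $\Pi_{ij}$ of all arcs. We call the quotients of consecutive members *factors*. The action on each factor is irreducible, and each eigenvalue of $\bar A$ occurs on some factor.

### C. Problem of Interest

We use the three modes of [1]. Convergence in expectation, in mean square or almost surely means that $|\mathbf Ex(k)|$, $\mathbf E|x(k)|^2$ or, with probability one, $|x(k)|$ tends to zero, with norms taken in $X$. Divergence means that the same quantity is unbounded.

**Definition 1.** For fixed $\alpha$, a number $\beta'$ is a *threshold* in a given mode if every $\beta\in[0,\beta')$ gives convergence for all initial values, and every $\beta>\beta'$ gives divergence for Lebesgue almost all initial values.

Write $M_k=W(k-1)\cdots W(0)$, $\bar W=I+\alpha\bar A$, and $\mathcal T(S)=\mathbf E\,WSW^T$ for symmetric $S$. By the Furstenberg–Kesten theorem [14],
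$$\Lambda=\lim_k k^{-1}\mathbf E\log\|M_k\|=\lim_k k^{-1}\log\|M_k\|\quad\text{almost surely}.$$
We write $\rho$ for the spectral radius.

**Lemma 1.** The three modes are governed by $\log\rho(\bar W)$, $\log\rho(\mathcal T)$ and $\Lambda$, respectively. A negative value gives convergence for all initial values, and a positive value gives divergence for almost all of them.

*Proof.* The convergence claims are immediate. In the first two modes, the initial values with bounded evolution form a subspace, which is proper if the spectral radius exceeds one. For $x$ uniform on the unit sphere, $|M_kx|\le k^{-2}\|M_k\|$ has probability $O(k^{-2})$. The Borel–Cantelli lemma and Fubini's theorem give the last claim. □

Positive constants $c,C$ may change from line to line. They may depend on the network and on a given compact interval of ratios, but not on $\alpha$, $r$ or $k$.

## III. Convergence vs. Divergence in Expectation

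### A. General Conditions

Let $s(r)$ be the largest real part of an eigenvalue of $\bar A(r)$, and let $Z=\{r\ge0:s(r)=0\}$.

**Lemma 2.** We have $s(0)<0$, and $s(r)>0$ for large $r$. The set $Z$ is finite and nonempty.

*Proof.* The first inequality is the standard spanning tree criterion. The second holds because $\operatorname{tr}\bar A(r)\to\infty$. The polynomial $\det(\bar A\otimes I+I\otimes\bar A)$ in $r$ vanishes on $Z$ but not at $0$. □

**Definition 2.** The network has a *single crossing* if $Z=\{\kappa\}$. The crossing is *simple* if, in addition:

1. zero is an algebraically simple eigenvalue of $\bar A(\kappa)$, and no other eigenvalue lies on the imaginary axis;
2. its right and left eigenvectors satisfy $\ell^TL_{\rm rep}\varphi>0$ when normalized by $\ell^T\varphi=1$.

Here $\varphi\in X$, and $\ell\in\mathbb R^n$ has zero sum.

For a simple crossing, $s(r)$ and its normalized eigenvectors $\varphi_r,\ell_r$ are analytic near $\kappa$, and $s'(r)=\ell_r^TL_{\rm rep}\varphi_r/n$. Put $\chi_r=\ell_r^TA\varphi_r$ and
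$$\gamma=\frac{\mathbf E\chi_\kappa^2}{2s'(\kappa)}=\frac{\sum_{\rm att}p_{ij}\ell_i^2(\varphi_i-\varphi_j)^2+\kappa^2\sum_{\rm rep}p_{ij}\ell_i^2(\varphi_i-\varphi_j)^2}{2\,\ell^TL_{\rm rep}\varphi}. \tag{1}$$
Condition 2 makes some repulsive term nonzero, so $\gamma>0$.

### B. Phase Transition

Call the network *reversible* if both subgraphs are bidirectional and $w_{ij}:=\pi_ip_{ij}=\pi_jp_{ji}$ for some positive vector $\pi$. This includes the symmetric case of [1], and it makes $\mathcal G_0$ strongly connected. Let $\mathcal E_{\rm att}(x)$ and $\mathcal E_{\rm rep}(x)$ be the sums of $w_{ij}(x_i-x_j)^2$ over the undirected edges of each type.

**Proposition 1.**

(i) If the Laplacians commute or the network is reversible, there is a single crossing.

(ii) In the reversible case $\kappa=\min_x\mathcal E_{\rm att}(x)/\mathcal E_{\rm rep}(x)$, and the crossing is simple if the minimizer in $X$ is unique up to scaling. This holds whenever there is just one repulsive edge. On any given graph it holds for an open dense set of edge weights.

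(iii) For a simple crossing and small $\alpha$, the threshold in expectation is $\kappa\alpha$.

*Proof.* (i) Commuting matrices are simultaneously triangularizable. Reversible Laplacians are self-adjoint for the inner product with weights $\pi$. In both cases $s$ is a maximum of affine functions, hence convex, and Lemma 2 applies.

(ii) The quadratic form of $n\bar A(r)$ is $r\mathcal E_{\rm rep}-\mathcal E_{\rm att}$. This gives $\kappa$, and identifies $\ker\bar A(\kappa)$ with the space of minimizers. Also $\ell^TL_{\rm rep}\varphi$ is a positive multiple of $\mathcal E_{\rm rep}(\varphi)>0$.

Uniqueness means that the top eigenvalue of $\mathcal E_{\rm rep}$ relative to $\mathcal E_{\rm att}$ is simple. This is an open condition, and it holds if $\mathcal E_{\rm rep}$ has rank one. If it fails, slightly increase the weight of a repulsive edge across which some minimizer is not constant. The top eigenvalue increases, while by interlacing the second does not.

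(iii) For $r>\kappa$ we have $\rho(\bar W)\ge1+\alpha s(r)>1$. On $[0,\kappa)$, every eigenvalue $\mu$ of $\bar A(r)$ is either real and negative or has $\operatorname{Re}\mu\le-c$. Hence $|1+\alpha\mu|<1$ for small $\alpha$. □

## IV. Convergence vs. Divergence in Mean Square

Write $\mathcal T=I+\alpha\mathcal A+\alpha^2\Phi$, where $\mathcal A(S)=\bar AS+S\bar A^T$ and $\Phi(S)=\mathbf E\,ASA^T$. When $s(r)<0$, define
$$h(r)=\rho(-\mathcal A^{-1}\Phi),\qquad -\mathcal A^{-1}(S)=\int_0^\infty e^{t\bar A}Se^{t\bar A^T}dt .$$
The first part of the next result is a form of the classical criterion for multiplicative noise [15]. What matters here is that $h$ does not depend on $\alpha$.

**Proposition 2.** If $s(r)<0$, then $\rho(\mathcal T)<1$ when $\alpha h(r)<1$, and $\rho(\mathcal T)>1$ when $\alpha h(r)>1$. If $s(r)\ge0$, then $\rho(\mathcal T)>1$.

*Proof.* The maps $\mathcal T$ and $-\mathcal A^{-1}\Phi$ preserve the positive semidefinite cone. Their spectral radii are therefore eigenvalues, with eigenvectors in that cone.

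Let $s(r)<0$ and write $\mathcal T=\mathcal T_\alpha$. It has eigenvalue $1$ exactly when $-\mathcal A^{-1}\Phi$ has eigenvalue $1/\alpha$. Since $\rho(\mathcal T_\alpha)<1$ for small $\alpha$, continuity gives the same for all $\alpha<1/h$.

For $\alpha\ge1/h$, take $0\ne S\succeq0$ with $\Phi(S)=-h\mathcal A(S)$. Then $\mathcal T_\alpha(S)\succeq S$, so $\rho(\mathcal T_\alpha)\ge1$. For $0<\theta<1$,
$$\mathcal T_{\theta\alpha}=(1-\theta)I+\theta\mathcal T_\alpha-\theta(1-\theta)\alpha^2\Phi ,$$
so $\rho(\mathcal T_{\theta\alpha})\le1-\theta+\theta\rho(\mathcal T_\alpha)$. Thus $\rho(\mathcal T_\alpha)=1$ at some $\alpha>1/h$ would force equality on all of $[1/h,\alpha]$. But equality occurs only finitely often.

Now let $s(r)\ge0$. Work on a factor where $\bar Av=\mu v$ with $v\ne0$ and $\operatorname{Re}\mu\ge0$. Take $0\ne Q\succeq0$ with $\mathbf EW^TQW=\lambda Q$ and $\lambda\le\rho(\mathcal T)$. The kernel of $Q$ is invariant, so $Q\succ0$. In the norm defined by $Q$,
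$$\lambda|v|^2=(1+2\alpha\operatorname{Re}\mu)|v|^2+\alpha^2\mathbf E|Av|^2 .$$
If the last term vanished, we would have $\bar A(0)v=0$, contradicting $s(0)<0$. Hence $\lambda>1$. □

**Proposition 3.** Suppose there is a single crossing. For all small $\alpha$ there is a mean-square threshold $\beta_{\rm ms}<\kappa\alpha$, and $\beta_{\rm ms}/\alpha\to\kappa$ as $\alpha\to0$. If the crossing is simple, then
$$\beta_{\rm ms}=\kappa\alpha-\gamma\alpha^2+O(\alpha^3).$$

*Proof.* The function $h$ is continuous and semialgebraic on $[0,\kappa)$. For each fixed $\alpha$, Proposition 2 gives $\rho(\mathcal T)>1$ at $r=\kappa$, hence also nearby. Therefore $h(r)\to\infty$ as $r\uparrow\kappa$.

A semialgebraic function of one variable is constant or strictly monotone on each of finitely many intervals covering its domain up to a finite set [16, Ch. 3]. So $h$ is strictly increasing on some $[\kappa-\delta,\kappa)$. If $1/\alpha>\max_{[0,\kappa-\delta]}h$, then $\alpha h-1$ has exactly one zero $r_\alpha$, and it changes sign there. Proposition 2 gives the threshold $\alpha r_\alpha$, and clearly $r_\alpha\to\kappa$.

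For a simple crossing, $\mathcal A$ has at $r=\kappa$ the simple eigenvalue $0$, with eigenvectors $\varphi\varphi^T$ and $\ell\ell^T$. The corresponding eigenvalue of $\mathcal A+\alpha\Phi$ is
$$2s'(\kappa)(r-\kappa)+\alpha\mathbf E\chi_\kappa^2+O(\alpha^2+|r-\kappa|^2).$$
It vanishes at $r_\alpha$, which gives the expansion. □

**Proposition 4.** For every sufficiently small $\alpha$ there is a symmetric network on eight nodes, with idle steps, that has no mean-square threshold at that $\alpha$.

*Proof.* Let $V\subset\mathbf 1^\perp$ be spanned by the two coordinate vectors of the planar points
$$(1,-\delta),\ (1,0),\ (1,\delta),\ (-\delta,-\delta),\ (0,0),\ (\delta,\delta),\ \big(-\tfrac32,\pm\tfrac{\sqrt{15}}2\big).$$
Their Gram matrix tends to $\frac{15}2I$ as $\delta\to0$. The vectors $q_1=e_1-2e_2+e_3$ and $q_2=e_4-2e_5+e_6$ are orthogonal to $V$ and $\mathbf 1$. With $Q$ the orthogonal projection onto $(V+\mathbb R\mathbf 1)^\perp$, put
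$$L_\varepsilon=\delta^{-2}(q_1q_1^T+q_2q_2^T)+\delta Q+\varepsilon(I-\mathbf 1\mathbf 1^T/8).$$
For $i\ne j$ take $p_{ij}$ proportional to $|[L_\varepsilon]_{ij}|$, with negative entries attractive and positive entries repulsive. The common factor does not affect $h$, so we drop it. Then $L_{\rm att}-L_{\rm rep}=L_\varepsilon\succ0$ on $X$, and in particular $\mathcal G_{\rm att}$ is connected.

For $t\in\{0,1\}$ and $r=1-t\varepsilon$, we have $L_{\rm att}-rL_{\rm rep}=L_0+\varepsilon(I+tL_{\rm rep})$ on $X$, and $\ker L_0=V$. Taking a Schur complement shows that, as $\varepsilon\to0$, $\varepsilon h(r)$ tends to the spectral radius $h_t$ of
$$S\mapsto\int_0^\infty e^{-u(I+tH)}\,\Phi_V(S)\,e^{-u(I+tH)}du$$
on symmetric matrices over $V$. Here $H$ and $\Phi_V$ are the compressions to $V$ of $L_{\rm rep}$ and $n\Phi$ at $\varepsilon=0$.

Let $a=(1,0)^T$ and $b=(0,1)^T$. As $\delta\to0$, in orthonormal coordinates,
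$$H\to\tfrac8{15}\big(bb^T+(a+b)(a+b)^T\big),\qquad \Phi_V(S)\to c\,(b^TSb)\,aa^T .$$
Hence $h_t\to c\int_0^\infty(b^Te^{-u(I+tH)}a)^2du$, which is zero for $t=0$ and positive for $t=1$.

Fix $\delta$ and $\lambda$ with $h_0<\lambda<h_1$, and set $\varepsilon=\lambda\alpha$. For small $\alpha$, Proposition 2 gives divergence at $\beta=(1-\varepsilon)\alpha$ and convergence at $\beta=\alpha$. □

## V. Almost Sure Convergence vs. Divergence

### A. General Conditions

**Proposition 5.** Fix $\varepsilon>0$. For all small $\alpha$ and all $r\ge0$ with $\operatorname{dist}(r,Z)\ge\varepsilon$, the exponent $\Lambda$ has the same strict sign as $s(r)$. For a reversible network, this holds whenever $|r-\kappa|\ge C\alpha$.

Thus, for a single crossing, any almost sure transition occurs at $\beta=\kappa\alpha+o(\alpha)$. The main result shows that a simple crossing produces exactly one.

### B. Phase Transition

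**Proposition 6.** Suppose that $\mathcal G_0$ is strongly connected and the crossing is simple. Suppose also that $n\ge4$ or that the network is reversible. There is $\alpha_0>0$ such that for every $\alpha\in(0,\alpha_0)$ there is a number $\beta_{\rm as}$ with the following properties.

- If $0\le\beta<\beta_{\rm as}$, the algorithm converges almost surely for all initial values.
- If $\beta>\beta_{\rm as}$, it diverges almost surely for almost all initial values.

Moreover, with $\gamma$ as in (1),
$$\beta_{\rm as}=\kappa\alpha+\gamma\alpha^2+O(\alpha^{5/2}).$$

Propositions 5 and 6 are proved in the Appendix. Under the hypotheses of Proposition 6, the three thresholds are distinct for small $\alpha$:
$$\beta_{\rm ms}<\kappa\alpha<\beta_{\rm as}.$$
For $\kappa\alpha<\beta<\beta_{\rm as}$, almost every trajectory reaches consensus although the expected disagreement diverges.

### C. Examples: Threshold Value

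For a ring with one repulsive edge, no restriction on $\alpha$ is needed. The proof uses log-convexity in the manner of Kingman [17].

**Proposition 7.** Let $\mathcal G_{\rm att}$ be the bidirectional path $1,\dots,n$, and let $\mathcal G_{\rm rep}$ consist of the two arcs between $1$ and $n$. For every $\alpha\in(0,1)$, the exponent $\Lambda$ has a unique zero in $\beta$, and this zero is an almost sure threshold.

*Proof.* Use the coordinates $z_i=x_{i+1}-x_i$. An attractive update multiplies one $z_i$ by $1-\alpha$ and adds $\alpha z_i$ to at most one adjacent coordinate. A repulsive update adds $\beta\sum_iz_i$ to $z_1$ or $z_{n-1}$. So the sum of the entries of $M_k$ is a polynomial in $\beta$ with nonnegative coefficients. It follows that $\Lambda$ is convex and nondecreasing in $\log\beta$.

Nonnegativity and Jensen's inequality give $\Lambda\le\log\rho(\bar W)$, which is negative for small $\beta$. For large $\beta$ we have $d\Lambda\ge\mathbf E\log\det W>0$. □

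For this ring with $p_{ij}=1/2$, the mode $\varphi$ is linear along the path, and (1) gives
$$\beta_{\rm as}=\frac{\alpha}{n-1}+\frac{\alpha^2}{(n-1)^2}+O(\alpha^{5/2}).$$
For the complete graph with $p_{ij}=1/(n-1)$ and the single repulsive edge $\{1,2\}$, we have $\varphi=\ell=(e_1-e_2)/\sqrt2$ and
$$\beta_{\rm as}=\frac{n-2}2\alpha+\frac{(n-1)(n-2)}8\alpha^2+O(\alpha^{5/2}).$$
In both cases $n$ is fixed, and reversing the sign of the second term gives $\beta_{\rm ms}$.

## VI. Conclusions

For small attraction weight, the phase transition of [1] extends to mean square under a single crossing. Under the hypotheses of Proposition 6 it extends to almost sure behavior. Our bounds on $\alpha$ are not explicit. We have not settled uniqueness of the almost sure transition when the crossing is not simple, where Proposition 5 only confines it to a window. The same is true for networks that are not strongly connected and for general three-node digraphs.

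## Appendix

Throughout, $r$ ranges over a compact interval $J\subset(0,\infty)$ and $\alpha$ is small.

### A. Concentration Near the Dominant Modes

**Lemma 3.** Suppose that on a factor $Y$ there are coordinates $x=(m,y)$, continuous in $r$ and with $\dim m\ge1$, in which $\bar A=\operatorname{diag}(A_1,A_2)$ and
$$m^TA_1m\ge\omega(r)|m|^2,\qquad y^TA_2y\le(\omega(r)-\eta)|y|^2 .$$
Here $\omega$ is continuous and $\eta>0$. Put $R=|y|^2/|m|^2$, and let $R_k$ be its value at time $k$.

(i) If $R_0\le\frac1{16}$, then $\mathbf P(\max_{k\le N}R_k>\frac14)\le Ne^{-c/\alpha}$.

(ii) There is $k_0=k_0(\alpha)$ such that, for every $x(0)\ne0$ and $k\ge k_0$,
$$\mathbf P(R_k>\tfrac14)\le e^{-c/\alpha},\qquad\mathbf E\min(R_k,1)\le C\alpha .$$

(iii) $\Lambda\ge\alpha\omega-C\alpha^2$. If $Y=X$ and $m$ is scalar, then
$$\Lambda=\alpha s(r)-\tfrac12\alpha^2\mathbf E\chi_r^2+O(\alpha^{5/2}). \tag{2}$$

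*Proof.* (i) When $R_k\le\frac14$, Taylor expansion gives
$$|R_{k+1}-R_k|\le C\alpha,\qquad \mathbf E[R_{k+1}-R_k\mid x(k)]\le-2\eta\alpha R_k+C\alpha^2. \tag{3}$$
Let $V_k=e^{\lambda R_k/\alpha}$ with $\lambda>0$ small and fixed. If $\frac1{16}\le R_k\le\frac14$, then
$$\mathbf E[V_{k+1}\mid x(k)]\le(1-\lambda\eta/8+C\lambda\alpha+C\lambda^2)V_k\le V_k .$$
If $R_k<\frac1{16}$, then $V_{k+1}\le Ce^{\lambda/(16\alpha)}$. Stop when $R_k$ first exceeds $\frac14$. The stopped process has mean at most $CNe^{\lambda/(16\alpha)}$ at time $N$, and it exceeds $e^{\lambda/(4\alpha)}$ if it has stopped. This proves (i).

(ii) Let $|x(0)|=1$. By irreducibility, the images of $x(0)$ under products of fewer than $d$ of the $\Pi_{ij}$ span $Y$. By compactness, one of them has $|m|\ge c$. Each $\Pi_{ij}$ is $W-I$ divided by $-\alpha$ or $r\alpha$. Hence some sequence of fewer than $d$ updates gives $|m|\ge c\alpha^d$, and it has probability at least $c$.

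Restart from that state and put $q_k=\mathbf E|y(k)|^2/\mathbf E|m(k)|^2$. We have
$$\mathbf E|m(k+1)|^2\ge(1+2\alpha\omega)\mathbf E|m(k)|^2,$$
$$\mathbf E|y(k+1)|^2\le(1+2\alpha(\omega-\eta))\mathbf E|y(k)|^2+C\alpha^2\mathbf E|x(k)|^2 .$$
So $q_{k+1}\le(1-\eta\alpha)q_k+C\alpha^2$, and $q_k\le\frac1{32}$ after $O(\alpha^{-1}\log(1/\alpha))$ steps. At that time $\mathbf E(|m|^2-16|y|^2)\ge\frac12\mathbf E|m|^2\ge\alpha^C$, while $|m|^2\le\alpha^{-C}$ surely.

Therefore, from any nonzero state, $\{R\le\frac1{16}\}$ is reached within $\alpha^{-2}$ steps with probability at least $\alpha^C$. By repetition, it is reached within $k_1=\lceil\alpha^{-C}\rceil$ steps with probability at least $1-e^{-1/\alpha}$. Apply this from time $k-k_1$ and then use (i) to get the first bound. By (3), the numbers $a_k=\mathbf E\min(R_k,1)$ then satisfy $a_{k+1}\le(1-2\eta\alpha)a_k+C\alpha^2$ for $k\ge k_1$. This gives the second bound.

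(iii) Take $x(0)$ uniform on the sphere. The exponent on $Y$, which is at most $\Lambda$, equals $\lim k^{-1}\mathbf E\log\max(|m(k)|,|y(k)|)$. The increments of this logarithm are $O(\alpha)$. On $\{R_k\le\frac14\}$ they equal $\log(|m(k+1)|/|m(k)|)$, with conditional mean at least $\alpha\omega-C\alpha^2$. With (ii), this gives the lower bound.

For scalar $m$ the ratio is $1+\alpha(\chi_r+b^Ty/m)$, where $\mathbf E\chi_r=s(r)$ and $b$ is a bounded random vector with mean zero. The conditional mean of its logarithm is
$$\alpha s-\tfrac12\alpha^2\mathbf E\chi_r^2+O(\alpha^2\sqrt{R_k}+\alpha^3).$$
Now (ii) gives (2). □

*Proof of Proposition 5.* On a compact set where $s<0$, the function $h$ is bounded. There $\Lambda\le\frac12\log\rho(\mathcal T)<0$ for small $\alpha$, by Proposition 2.

Let $p_+$ and $p_-$ be the probabilities of an attractive and a repulsive step. For $r\ge5p_+/p_-$ and small $\alpha$,
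$$d\Lambda\ge\mathbf E\log\det W\ge p_+\log(1-\alpha)+p_-\log(1+5\alpha p_+/p_-)>0 .$$

By compactness it remains to treat a neighborhood of a point $r_0$ with $s(r_0)>0$. Choose a factor on which this real part is attained. Separate the eigenvalues with real part $s(r_0)$ from the others. The spectral projections extend continuously to nearby $r$, and adapted Euclidean norms give the hypotheses of Lemma 3 with $\omega>0$. Hence $\Lambda>0$.

In the reversible case, use the norm with weights $\pi$. Convexity gives $s(r)\le-c(\kappa-r)$ for $r\le\kappa$, and
$$\mathbf E|Wx|^2\le(1+2\alpha s+C\alpha^2)|x|^2 .$$
So $\Lambda<0$ for $r\le\kappa-C\alpha$. For $r$ slightly above $\kappa$, the eigenvalues that vanish at $\kappa$ are at least $c(r-\kappa)$. This follows from the min–max principle, because $\mathcal E_{\rm rep}=\mathcal E_{\rm att}/\kappa$ is positive definite on $\ker\bar A(\kappa)$. The other eigenvalues stay below $-c$. The action on $X$ is irreducible by the first paragraph of the proof of Lemma 4. Lemma 3 gives $\Lambda\ge c\alpha(r-\kappa)-C\alpha^2$. □

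### B. Regularity of the Law of the Direction

From now on the crossing is simple and $\mathcal G_0$ is strongly connected. Let $J$ be a small interval around $\kappa$ on which $s'\ge c$, and on which Lemma 3 applies with $m=\ell_r^Tx$ and $\omega=s$. We replace $P$ by $(I+P)/2$. This only inserts idle steps: it halves $\Lambda$ and leaves $\kappa$ and $\gamma$ unchanged.

**Lemma 4.** There is $C_1$ such that the following holds for every $K$ and all $\alpha$ small in terms of $K$. Each $g\in SL(X)$ with $\|g-I\|\le\alpha^{C_1}$ can be written $g=wg'$, where $\|g'-I\|\le\alpha^K$ and $w$ is a product of at most $C_K\alpha^{-1/4}$ update matrices and their inverses.

*Proof.* For distinct $i,j,k$ we have $[\Pi_{ij},\Pi_{jk}]=\Pi_{ij}-\Pi_{ik}$. By strong connectivity, the Lie algebra generated by the arcs contains every $\Pi_{ik}$. These span the matrices with zero row sums, so the algebra is $\mathfrak{gl}(X)$.

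Consequently $\mathfrak{sl}(X)$ has a basis $E_1,\dots,E_q$ of nested brackets of generators, of lengths $j_1,\dots,j_q\ge2$. An idempotent satisfies $(\operatorname{ad}\Pi)^3=\operatorname{ad}\Pi$. So $E_i$ is also a nested bracket of each length $j_i+2,j_i+4,\dots$. Put $C_1=\max(11,j_1,\dots,j_q)$.

Suppose $t=\|g-I\|=\alpha^b$ with $C_1\le b\le K$. Then $g=I+\sum t_iE_i+O(t^2)$ with $|t_i|\le Ct$. For each $i$, write $E_i=[\Pi_1,[\Pi_2,\dots,\Pi_j]]$ with $8b/7\le j\le4b/3$. The integer $N=\lceil t^{1/j}/\alpha\rceil$ lies between $\alpha^{-1/8}$ and $2\alpha^{-1/4}$.

The corresponding updates are $W_l=e^{\tau_l\Pi_l}$ with $c\alpha\le|\tau_l|\le C\alpha$. For integers $|N_1|\le C_KN$, the nested group commutator of $W_1^{N_1},W_2^N,\dots,W_j^N$ equals
$$I+N_1N^{j-1}\tau_1\cdots\tau_j\big(E_i+O_K(\alpha^{3/4})\big).$$
Indeed, this commutator is a smooth function of the $j$ exponents and equals $I$ when any of them vanishes. The scalar coefficient moves in steps of order $t/N$ as $N_1$ varies. So we can make the commutator equal to $I+t_iE_i+O_K(t\alpha^{1/8})$.

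The product $w$ of these $q$ commutators has length $O_K(\alpha^{-1/4})$, determinant one, and $\|w^{-1}g-I\|\le t\alpha^{1/9}$. At most $9K$ repetitions finish the proof. □

Fix a Euclidean norm on $X$ independent of $r$, with unit sphere $\mathbb S$ and uniform probability measure $\sigma$. Invertible matrices act on $\mathbb S$ by $x\mapsto gx/|gx|$. Let $g_*f$ be the density of the image of $f\sigma$, and put $\mathcal Uf=\mathbf E\,W_*f$. For a fixed integer $l\ge0$ and $g$ near $I$, the chain rule gives the Sobolev estimates
$$\|g_*f\|_{H^l}\le(1+C\|g-I\|)\|f\|_{H^l},\qquad\|g_*f-f\|_{H^l}\le C\|g-I\|\,\|f\|_{H^{l+1}}. \tag{4}$$

**Lemma 5.** Let $T_0=\lfloor1/\alpha\rfloor$. There is $C_0$ such that, for every $K$, all $\alpha$ small in terms of $K$, and all smooth $f\ge0$,
$$\|\mathcal U^{T_0}f\|_\infty\le\alpha^{-C_0}\|f\|_1+\alpha^K\|f\|_{H^{d+1}} .$$

*Proof.* Write $\|\cdot\|$ for the Hilbert norm of $H^d$. Put $F_k=\mathcal U^kf$, and let $\Delta_k$ be the maximum of $\|W_*F_k-F_k\|$ over the update matrices. For $k\le T_0$ we have $\|F_k\|_1=\|f\|_1$ and $\|F_k\|_{H^{d+1}}\le C\|f\|_{H^{d+1}}$.

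Let $W'$ be an independent copy of $W$. It equals $I$ with probability at least $\frac12$, so
$$\|F_{k+1}\|^2=\mathbf E\|W_*F_k\|^2-\tfrac12\mathbf E\|W_*F_k-W'_*F_k\|^2\le(1+C\alpha)\|F_k\|^2-c\Delta_k^2 . \tag{5}$$
For any rotation $g$ within $\alpha^{C_1}$ of $I$, Lemma 4, (4) and telescoping give
$$\|g_*F_k-F_k\|\le C_K\alpha^{-1/4}\Delta_k+C\alpha^{K+1}\|f\|_{H^{d+1}} .$$
Average $g_*F_k$ over these rotations against a smooth bump of width $\alpha^{C_1}$. Derivatives can be moved onto the bump, so the average has norm at most $\alpha^{-C}\|f\|_1$, with $C$ independent of $K$. Hence
$$\|F_k\|\le C_K\alpha^{-1/4}\Delta_k+b,\qquad b=\alpha^{-C}\|f\|_1+C\alpha^{K+1}\|f\|_{H^{d+1}} .$$
Substituting in (5) and using $\alpha\ll\sqrt\alpha$,
$$\|F_{k+1}\|^2\le(1-c_K\sqrt\alpha)\|F_k\|^2+4c_K\sqrt\alpha\,b^2 .$$
Thus $\|F_{T_0}\|^2\le e^{-c_KT_0\sqrt\alpha}\|f\|^2+4b^2$. The embedding $H^d\subset L^\infty$ completes the proof. □

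Let $f_k=\mathcal U^k1$ be the density of the direction of $x(k)$ when $x(0)$ is uniform. The next bound holds at all scales, uniformly in time.

**Lemma 6.** For each $\theta\in(0,1)$ there is $C$ such that, for small $\alpha$, all $k$, and every intersection $\Omega$ of $\mathbb S$ with a convex cone,
$$\int_\Omega f_k\,d\sigma\le\alpha^{-C}\sigma(\Omega)^\theta .$$

*Proof.* Fix $C_2>C_0/\min(\theta,1-\theta)$ and put $\delta=\alpha^{C_2}$.

*Step 1: contraction.* Let $T_1=\lceil C_3\alpha^{-1}\log(1/\alpha)\rceil$, and let $a_1\ge a_2$ be the two largest singular values of $M'=M_{T_1}$. Start the algorithm at $\varphi_r$, and let $\mathcal B$ be the event that $R_k\le\frac14$ up to time $T_1$. One-step expansions give
$$\mathbf E\big[|m(T_1)|^{-4};\mathcal B\big]\le e^{T_1(-4\alpha s+C\alpha^2)},\qquad \mathbf E\|\wedge^2M'\|^2\le Ce^{T_1(2\alpha(2s-\eta)+C\alpha^2)} .$$
The second bound holds because the generator induced by $\bar A$ on $\wedge^2X$ has quadratic form at most $2s-\eta$.

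Now $a_2/a_1\le C\|\wedge^2M'\|/|m(T_1)|^2$. Cauchy–Schwarz and Lemma 3(i) give $\mathbf E[a_2/a_1]\le\delta^3$ if $C_3$ is large.

Let $z$ be a top left singular vector of $M'$. The density $M'_*1$ has mass at most $Ca_2/(a_1\delta)$ outside the $\delta$-balls about $\pm z$. A smooth cutoff therefore gives $M'_*1=G_1+G_2$ with $G_1,G_2\ge0$, where:

- $G_1$ is supported in the $2\delta$-balls about $\pm z$;
- $\mathbf E\|G_2\|_1\le\delta$;
- both $H^{d+1}$ norms are at most $\alpha^{-C}$, by (4).

*Step 2: small cones.* Let $M''$ be an independent product of $T_0$ updates, and put $M=M''M'$. We claim that
$$\sigma(\Omega)\le\delta^d\quad\Longrightarrow\quad\mathbf E\,\sigma(M^{-1}\Omega)^\theta\le\sigma(\Omega)^\theta. \tag{6}$$
Write $\sigma(M^{-1}\Omega)=Y_1+Y_2$ with $Y_i=\int_\Omega M''_*G_i\,d\sigma$. Condition on $M'$ and apply Lemma 5, choosing $K$ last and large. This gives
$$\mathbf EY_1\le2\alpha^{-C_0}\sigma(\Omega),\qquad\mathbf EY_2\le2\alpha^{-C_0}\delta\,\sigma(\Omega).$$

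A convex body of minimal width $w$ has volume at least $cw^d$. Applied to the cone intersected with the unit ball, this puts $\Omega$ in a slab $\{|\zeta^Tx|\le C\delta\}$ with $|\zeta|=1$.

The map $M''$ is odd and $C$-Lipschitz on $\mathbb S$. So if $Y_1>0$, it sends the whole $\delta$-ball about $z$ into a fixed slab of measure $C\delta$. Lemma 5, applied to a smooth probability bump on that ball, gives $\mathbf P(Y_1>0)\le C\alpha^{-C_0}\delta$. By Hölder's inequality,
$$\mathbf E(Y_1+Y_2)^\theta\le\mathbf P(Y_1>0)^{1-\theta}(\mathbf EY_1)^\theta+(\mathbf EY_2)^\theta\le C\alpha^{-C_0}(\delta^{1-\theta}+\delta^\theta)\sigma(\Omega)^\theta .$$
The choice of $C_2$ proves (6).

*Step 3: iteration.* Put $\Psi(\Omega)=\min\{1,(\sigma(\Omega)/\delta^d)^\theta\}$. By (6), $\mathbf E\Psi(M^{-1}\Omega)\le\Psi(\Omega)$ for every $\Omega$ in our class. The class is preserved by linear maps, and $\sigma\le\Psi$ on it. Induction gives $\int_\Omega f_k\,d\sigma\le\Psi(\Omega)$ whenever $T_0+T_1$ divides $k$. The remaining steps distort $\sigma$ by a factor at most $\alpha^{-C}$. □

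Take $\theta(d-1)=d-\frac54$. Summing Lemma 6 over dyadic balls gives
$$\sup_x\int|x-x'|^{3/2-d}f_k(x')\,d\sigma(x')\le\alpha^{-C}.$$
The squared $H^{-1/4}(\mathbb S)$ norm is the quadratic form of a Bessel kernel of size $O(|x-x'|^{3/2-d})$. Therefore
$$0\le f\le f_k\quad\Longrightarrow\quad\|f\|_{H^{-1/4}}^2\le\alpha^{-C}\|f\|_1 . \tag{7}$$

The same bound holds with $W_*f_k$ in place of $f_k$, for any update $W$. It also holds for the densities $f_k^*$ generated by the transposed updates. Indeed, the transposes are idempotents generating the full matrix algebra, and their mean has the same block form in the dual coordinates $(m^*,y^*)$. So Lemmas 3–6 apply to them.

### C. Monotonicity of the Exponent

For smooth $f,f'$ on $\mathbb S$ and a matrix $B$, define
$$\mathcal D_B(f,f')=\frac{d}{dt}\Big|_{t=0}\iint\log|\xi^T(I+tB)x|\,f(\xi)f'(x)\,d\sigma(\xi)\,d\sigma(x).$$

**Lemma 7.** If $d\ge3$, then $|\mathcal D_B(f,f')|\le C\|B\|\,\|f\|_{H^{-1/4}}\|f'\|_{H^{-1/4}}$.

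*Proof.* For $\lambda>-1$, the integral operator with kernel $|\xi^Tx|^\lambda$ annihilates odd spherical harmonics. It multiplies those of even degree $l$ by
$$(-1)^{l/2}\,\frac{\Gamma(\frac d2)\,\Gamma(\frac{\lambda+1}2)\,\Gamma(\frac{l-\lambda}2)}{\sqrt\pi\,\Gamma(-\frac\lambda2)\,\Gamma(\frac{l+d+\lambda}2)};$$
this is the Funk–Hecke formula for the cosine transform [18]. Differentiate at $\lambda=0$. The operator $\mathcal R$ with kernel $\log|\xi^Tx|$ then has, for even $l\ge2$, multipliers of modulus
$$\frac{\Gamma(\frac d2)\,\Gamma(\frac l2)}{2\,\Gamma(\frac{l+d}2)}=O(l^{-d/2}).$$
As $d\ge3$, it maps $H^{-1/4}$ boundedly into $H^{5/4}$.

With the smooth tangent field $v_B(x)=Bx-(x^TBx)x$,
$$\mathcal D_B(f,f')=\int(v_B\cdot\nabla\mathcal Rf)\,f'\,d\sigma+\int f\,d\sigma\int(x^TBx)f'\,d\sigma .$$
The first term pairs $H^{1/4}$ with $H^{-1/4}$, and the second involves only smooth test functions. □

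*Proof of Proposition 6.* Suppose first that $n\ge4$, so that $d\ge3$. Put
$$u_k(r)=\mathbf E\iint\log|\xi^TM_kx|\,d\sigma(\xi)\,d\sigma(x).$$
Up to a constant this is $\mathbf E\int\log|M_kx|\,d\sigma$. So $u_k$ is smooth in $r$, and $u_k/k\to\Lambda$.

We have $\partial_rW=BW$, where $B=\alpha\Pi_{ij}/(1+\beta)$ for a repulsive step and $B=0$ otherwise. Differentiate one factor of $M_k$ at a time. The products before and after that factor are independent, and the normalizations of the two directions do not depend on $t$. Hence
$$u_k'(r)=\sum_{j=0}^{k-1}\mathbf E\,\mathcal D_B\big(f^*_{k-1-j},\,W_*f_j\big). \tag{8}$$
By Lemma 7 and (7), every term is at most $\alpha^{-C}$ in modulus.

Consider a term with $j\ge k_0$ and $k-1-j\ge k_0$. Split $W_*f_j$ into an inner and an outer part by a smooth cutoff equal to $1$ on $\{R\le\frac13\}$ and to $0$ on $\{R\ge\frac12\}$. Split $f^*_{k-1-j}$ likewise, using $R^*=|y^*|^2/|m^*|^2$.

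By Lemma 3(ii), the outer parts have mass at most $e^{-c/\alpha}$. By (7) and Lemma 7, all pairings involving an outer part contribute at most $\alpha^{-C}e^{-c/(2\alpha)}$.

On the supports of the inner parts,
$$|\xi^Tx|=|m^*m+y^{*T}y|\ge\tfrac12|m^*m| .$$
There we may differentiate under the integral sign. The integrand is
$$\frac{\xi^TBx}{\xi^Tx}=\ell_r^TB\varphi_r+O\big(\alpha(\sqrt R+\sqrt{R^*})\big).$$
By Lemma 3(ii), the error integrates to $O(\alpha^{3/2})$. Also $\mathbf E\,\ell_r^TB\varphi_r=\alpha s'(r)/(1+\beta)$. So all but at most $2k_0$ terms of (8) equal $\alpha s'(r)+O(\alpha^{3/2})$, uniformly on $J$.

Integrate (8) in $r$, divide by $k$, and let $k\to\infty$. For $r_1<r_2$ in $J$,
$$\Lambda(r_2)-\Lambda(r_1)=\alpha\big(s(r_2)-s(r_1)\big)+O\big(\alpha^{3/2}(r_2-r_1)\big).$$
Since $s'\ge c$, the exponent is Lipschitz and strictly increasing on $J$ for small $\alpha$. By Proposition 5, it is negative at and to the left of the left endpoint of $J$, and positive at and to the right of the right endpoint. It therefore has exactly one zero $r_\alpha$ on $[0,\infty)$, and Lemma 1 shows that $\beta_{\rm as}=\alpha r_\alpha$ is the threshold.

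If $n=3$ and the network is reversible, then $\mathcal G_{\rm att}$ is a path and the remaining edge is repulsive. Proposition 7 gives the unique zero, and Proposition 5 places it in $J$.

In both cases (2) gives $s(r_\alpha)=\frac12\alpha\mathbf E\chi_{r_\alpha}^2+O(\alpha^{3/2})$. Hence $r_\alpha=\kappa+\gamma\alpha+O(\alpha^{3/2})$. □
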